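\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[UKenglish]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\supp}{supp}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{Quantum $f$-divergences and Vanishing Expansion Coefficients:\\
A Short Proof via One Classical Bit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The expansion coefficient of a quantum channel is the worst-case fraction of
distinguishability that survives the channel. Iyer, Wu, Belzig and Smith showed
that, in finite dimensions, it is zero for every non-unitary channel whose
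output dimension is at most its input dimension, and for every monotone quantum
$f$-divergence with $f$ operator convex and $f''(1)>0$. We give a short,
elementary proof. One paragraph of linear algebra on the Kraus operators finds
a classical bit on which the channel is at least as noisy as a Z-channel, and a
two-term scalar estimate finishes the argument. We need neither the
classification of purity-preserving channels nor the maximal $f$-divergence,
and we never apply $f$ to an operator. The proof covers every convex $f$ with
$f(1)=0$ that is differentiable at $1$ and meets its tangent there only at $1$.
\end{abstract}

\tableofcontents

\section{Introduction}

This work gives an elementary proof of a no-go theorem about the
distinguishability of quantum states. The measures concerned are the monotone
quantum $f$-divergences $D_f$. They agree with a classical $f$-divergence on
commuting states, and they obey the data-processing inequality (DPI)
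\[
D_f(\cN(\rho)\|\cN(\gamma))\leq D_f(\rho\|\gamma)
\]
for every quantum channel $\cN:\cB(\cH_A)\to\cB(\cH_B)$. Examples include the
relative entropy and, for operator convex $f$, the standard, measured and
maximal $f$-divergences \cite{HM17,Matsumoto}.

A \emph{reverse} DPI would guarantee that some fixed fraction of the divergence
always reaches the output. The best such fraction is the expansion coefficient
$\check\eta_f(\cN)$; see \cite[Section 3.6]{HGNW26} for a recent discussion.
Belzig, Gao, Smith and Wu \cite[Theorem 3.1]{BGSW24} proved for the relative
entropy that, with $d_A,d_B$ the finite input and output dimensions,
\[
\check\eta_f(\cN)=0\qquad\text{whenever $\cN$ is not unitary and $d_B\leq d_A$.}
\]
Iyer, Wu, Belzig and Smith \cite[Theorem 3.3]{IWBS25} extended this to all
monotone quantum $f$-divergences with $f$ operator convex and $f''(1)>0$. That
theorem is the first major result of their paper, and it is the one that we
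reprove here, in full. Their results on pairs of channels are not our subject.

We keep the strategy introduced in \cite{BGSW24}. One finds two orthogonal
states whose outputs have nested supports, and mixes a small weight $t$ of one
into the other. The input divergence is then of order $t$, while the output
divergence is $o(t)$. Our contribution is to simplify both the search for the
states and the output estimate.

In \cite{BGSW24,IWBS25}, the states are found in two stages. Davies'
classification \cite{Davies} disposes of the channels that preserve purity, and
a pigeonhole argument on a chain of output supports handles the others. We
replace both stages by one direct argument (Lemma~\ref{lem:support}). If no
suitable states exist, then the images of the adjoint Kraus operators cover the
input space. One of these operators must then be invertible, and the others
turn out to be multiples of it. The last step is the familiar fact that an
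operator pointwise parallel to an invertible one is a multiple of it; a version
of this also appears in the proof of Davies' theorem in
\cite[Lemma 3.2]{BGSW24}. A related passage, from preservation of singular
matrices to unitarity, was made by Lami and Giovannetti \cite{LG15} by way of
Wigner's theorem.

For the output estimate, \cite{IWBS25} bounds $D_f$ by the maximal
$f$-divergence and expands its trace formula as an operator Taylor series. We
instead write all the outputs in question as mixtures of the \emph{same two}
states, so that one use of the DPI leaves only a pair of biased coins. This is
a two-outcome instance of Matsumoto's reverse tests \cite{Matsumoto}, which
underlie the maximal $f$-divergence. Optimal reverse tests have been used to
obtain reverse Pinsker inequalities \cite{LBR25}, and from these a local
quadratic bound for sufficiently smooth convex $f$
\cite[Proposition 1]{TTG26}. Our test does not have to be optimal, so none of
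this theory is needed. Operator convexity, which \cite{IWBS25} already
described as sometimes unnecessary, also drops out.

The paper is arranged as follows.
\begin{itemize}
\item Section~\ref{sec:prelims} fixes the notation and the definitions.
\item Section~\ref{sec:main} contains the whole proof, followed by comments on
$\chi^2$ and R\'enyi divergences and on the hypotheses.
\item Section~\ref{sec:conclusion} closes with a question about larger output
spaces.
\end{itemize}

\section{Preliminaries}\label{sec:prelims}

\subsection{Notation}

All Hilbert spaces are complex and finite dimensional. We write $\cB(\cH)$ for
the operators on $\cH$, $\cD(\cH)$ for the states, $X^*$ for the adjoint of $X$
and $\supp X:=(\ker X)^\perp$ for its support. A quantum channel
$\cN:\cB(\cH_A)\to\cB(\cH_B)$ is a completely positive trace-preserving map.
Equivalently, it has a Kraus representation
\begin{equation}\label{eqn:kraus}
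\cN(X)=\sum_{i=1}^k K_iXK_i^*,\qquad \sum_{i=1}^kK_i^*K_i=I,
\qquad K_i:\cH_A\to\cH_B.
\end{equation}
It is \emph{unitary} if $\cN(X)=UXU^*$ for a unitary $U:\cH_A\to\cH_B$. We set
$d_A:=\dim\cH_A$ and $d_B:=\dim\cH_B$, and assume throughout that $d_A\geq2$,
so that distinct input states exist.

We use two textbook facts from linear algebra.
\begin{itemize}
\item[(L1)] $\cH$ is not a finite union of proper subspaces. (Each lies in the
kernel of a non-zero linear form, and the product of these forms is a non-zero
polynomial.)
\item[(L2)] An operator that has every non-zero vector as an eigenvector is a
scalar. (Compare its eigenvalues at $u$, $v$ and $u+v$, for independent $u,v$.)
\end{itemize}

\subsection{Monotone Quantum $f$-divergences}

Let $\cG$ be the class of convex functions $f:(0,\infty)\to\mathbb{R}$ that are
differentiable at $1$ and satisfy
\[
f(1)=0,\qquad f(x)>f'(1)(x-1)\quad\text{for all }x\neq1.
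\]
It contains the class used in \cite{IWBS25},
\[
\cF:=\{f:(0,\infty)\to\mathbb{R}\text{ operator convex},\ f(1)=0,\ f''(1)>0\}.
\]
Indeed, a convex function that meets its tangent at $1$ in a second point $x$
is affine between $1$ and $x$, which rules out $f''(1)>0$.

For probability vectors $P,Q$ with equal support, the classical $f$-divergence
is
\[
D_f^{\mathrm{cl}}(P\|Q):=\sum_{y:\,Q(y)>0}Q(y)\,f\!\left(\frac{P(y)}{Q(y)}\right).
\]
Subtracting $f'(1)(x-1)$ from $f$ does not change this sum. We therefore
normalise every $f\in\cG$ so that
\begin{equation}\label{eqn:normalise}
f(1)=f'(1)=0,\qquad f(x)>0\quad\text{for all }x\neq1.
\end{equation}

A \emph{monotone quantum $f$-divergence} assigns a number
$D_f(\rho\|\gamma)\in[0,\infty)$ to each pair of states with equal support, in
every dimension, subject to two conditions:
\begin{itemize}
\item[(C)] If $\rho,\gamma$ commute, with eigenvalues $P,Q$ in a common
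eigenbasis, then $D_f(\rho\|\gamma)=D_f^{\mathrm{cl}}(P\|Q)$.
\item[(DPI)] $D_f(\Phi(\rho)\|\Phi(\gamma))\leq D_f(\rho\|\gamma)$ for every
quantum channel $\Phi$.
\end{itemize}
The second condition makes sense because channels preserve equality of
supports. Any values that $D_f$ takes on other pairs play no role.

\subsection{Expansion Coefficients}

As in \cite{IWBS25}, the expansion coefficient of $\cN$ over all states is
\begin{equation}\label{eqn:coefficient}
\check\eta_f(\cN):=
\inf_{\substack{\rho\neq\gamma\in\cD(\cH_A),\\ \supp\rho=\supp\gamma}}
\frac{D_f(\cN(\rho)\|\cN(\gamma))}{D_f(\rho\|\gamma)}\in[0,1].
\end{equation}
The denominator is positive by (DPI), (C) and \eqref{eqn:normalise}, since
measuring $\rho$ and $\gamma$ in an eigenbasis of $\rho-\gamma$ gives two
different distributions.

\section{Failure of the Reverse Data Processing Inequality}\label{sec:main}

A pure state $\tau$ is perfectly distinguishable from its orthogonal complement
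$I-\tau$. We first show that, for a suitable $\tau$, a non-unitary channel with
$d_B\leq d_A$ places the output of the former inside the support of the output
of the latter.

\begin{lemma}[Nested Output Supports]\label{lem:support}
Let $\cN:\cB(\cH_A)\to\cB(\cH_B)$ be a non-unitary quantum channel with
$d_B\leq d_A$. Then some pure state $\tau\in\cD(\cH_A)$ satisfies
\begin{equation}\label{eqn:nested}
\supp\cN(\tau)\subseteq\supp\cN(I-\tau).
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then for each pure state $\tau=|\psi\rangle\langle\psi|$ there is
a vector $\varphi\in\cH_B$ that lies in $\ker\cN(I-\tau)$ but not in
$\ker\cN(\tau)$. By \eqref{eqn:kraus}, this means that
$\sum_i\|(I-\tau)K_i^*\varphi\|^2=0$ and $\sum_i\|\tau K_i^*\varphi\|^2>0$.
In other words,
\begin{equation}\label{eqn:parallel}
K_1^*\varphi,\dots,K_k^*\varphi\ \text{ are multiples of $\psi$, not all zero.}
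\end{equation}
Hence the images of the $K_i^*$ cover $\cH_A$. By (L1), one of these operators,
say $K_1^*$, is surjective, and it is then invertible because $d_B\leq d_A$.
So $K_1^*\varphi$ in \eqref{eqn:parallel} is a non-zero multiple of $\psi$,
and $\psi$ is an eigenvector of each $K_i^*(K_1^*)^{-1}$. As $\psi$ was
arbitrary, (L2) gives $K_i=\lambda_iK_1$ for some scalars $\lambda_i$. Thus
$\cN(X)=UXU^*$ for the invertible operator
$U:=(\sum_i|\lambda_i|^2)^{1/2}K_1$, and $U^*U=\sum_iK_i^*K_i=I$. So $\cN$ is
unitary, a contradiction.
\end{proof}

The rest of the argument takes place on the classical bit formed by $\tau$ and
its complement. Since $\cF\subseteq\cG$, the next statement contains
\cite[Theorem 3.3]{IWBS25}.

\begin{theorem}[No Reverse DPI over All States]\label{thm:main}
Let $\cN:\cB(\cH_A)\to\cB(\cH_B)$ be a quantum channel with $d_B\leq d_A$, let
$f\in\cG$, and let $D_f$ be any monotone quantum $f$-divergence. Then
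\[
\check\eta_f(\cN)=
\begin{cases}
1&\text{if $\cN$ is unitary,}\\
0&\text{otherwise.}
\end{cases}
\]
\end{theorem}

\begin{proof}
\textit{Case 1} ($\cN$ is unitary). Applying (DPI) to $\cN$ and to its inverse
shows that every ratio in \eqref{eqn:coefficient} is $1$.

\medskip\noindent
\textit{Case 2} ($\cN$ is not unitary). Take $\tau$ from
Lemma~\ref{lem:support}, and put
\[
\sigma:=\frac{I-\tau}{d_A-1},\qquad \rho_t:=t\tau+(1-t)\sigma\quad(0<t<1).
\]
The states $\rho_t$ commute and have full rank. For $0<t<\frac12$, (C) and
\eqref{eqn:normalise} give
\begin{equation}\label{eqn:input}
D_f(\rho_{2t}\|\rho_t)=t\,f(2)+(1-t)\,f\!\left(\frac{1-2t}{1-t}\right)
\geq t\,f(2)>0.
\end{equation}

By \eqref{eqn:nested}, $c\,\cN(\tau)\leq\cN(\sigma)$ for some $c\in(0,1)$; half
the smallest non-zero eigenvalue of $\cN(\sigma)$ will do. Hence
$\cN(\sigma)=c\,\cN(\tau)+(1-c)\,\omega$ for a state $\omega$, and so
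\begin{equation}\label{eqn:mixture}
\cN(\rho_t)=z_t\,\cN(\tau)+(1-z_t)\,\omega,\qquad z_t:=c+(1-c)t.
\end{equation}
That is, $\cN(\rho_t)$ is the image of the qubit state
$\operatorname{diag}(z_t,1-z_t)$ under the channel
$X\mapsto X_{11}\,\cN(\tau)+X_{22}\,\omega$, which does not depend on $t$.
By (DPI) and (C),
\begin{equation}\label{eqn:output}
D_f(\cN(\rho_{2t})\|\cN(\rho_t))
\leq z_t\,f\!\left(1+\frac{(1-c)t}{z_t}\right)
+(1-z_t)\,f\!\left(1-\frac{t}{1-t}\right).
\end{equation}
Since $z_t\geq c$, both arguments of $f$ are $1+O(t)$ as $t\to0^+$. Since
$f(1)=f'(1)=0$, the right-hand side is therefore $o(t)$. Together with
\eqref{eqn:input}, this yields
\[
0\leq\check\eta_f(\cN)\leq
\frac{D_f(\cN(\rho_{2t})\|\cN(\rho_t))}{D_f(\rho_{2t}\|\rho_t)}
\leq\frac{o(t)}{t\,f(2)}\longrightarrow0.\qedhere
\]
\end{proof}

The map $t\mapsto z_t$ in \eqref{eqn:mixture} is a classical Z-channel, and
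this explains the result. At the input, an event has probability $2t$ rather
than $t$, a likelihood ratio of $2$. The noise lets the other outcome imitate
that event with probability $c$, which pushes the ratio towards $1$. The
witnesses $\rho_{2t},\rho_t$ depend on neither $f$ nor the choice of $D_f$.
When $f''(1)$ exists, the bound \eqref{eqn:output} is $O(t^2)$, so the ratio of
divergences is $O(t)$.

The other measures discussed in \cite{IWBS25} follow at once. The monotone
quantum $\chi^2$-divergences are the case $f(x)=(x-1)^2$. Next, let $D_\alpha$
be a quantum R\'enyi divergence of order $\alpha\in(0,\infty)\setminus\{1\}$
that satisfies the DPI. Then
\[
g(D_\alpha),\qquad\text{where } g(u):=\frac{e^{(\alpha-1)u}-1}{\alpha-1},
\]
is a monotone quantum $f$-divergence for $f(x)=(x^\alpha-1)/(\alpha-1)\in\cG$,
because $g$ is increasing. Along our witnesses the input and output divergences
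both tend to $0$, and $g(u)/u\to1$ as $u\to0$. So the expansion coefficient of
$D_\alpha$ also vanishes for non-unitary channels with $d_B\leq d_A$.

Neither the dimension condition nor differentiability at $1$ can simply be
omitted. As noted in \cite{BGSW24}, the erasure channel with erasure
probability $\nu\in(0,1)$, for which $d_B=d_A+1$, multiplies every relative
entropy by $1-\nu$. For $f(x)=|x-1|$, the trace norm $\|\rho-\gamma\|_1$
satisfies (C) and (DPI), and the depolarising channel
$\rho\mapsto(1-p)\rho+pI/d_A$ with $p\in(0,1)$ multiplies it by $1-p$.

\section{Conclusion and Open Problems}\label{sec:conclusion}

We have derived \cite[Theorem 3.3]{IWBS25} from the Kraus representation, two
elementary facts of linear algebra, and the definition of the derivative at a
single point. The only properties of the quantum divergence that entered were
its two defining conditions.

The hypothesis $d_B\leq d_A$ was used once, to make a surjective operator
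invertible in Lemma~\ref{lem:support}. For arbitrary finite dimensions, Case 2
of Theorem~\ref{thm:main} thus shows that $\check\eta_f(\cN)=0$ whenever some
pure state satisfies \eqref{eqn:nested}. We have not addressed the converse. If
$d_B>d_A$ and no pure state satisfies \eqref{eqn:nested}, must
$\check\eta_f(\cN)$ be positive, and can the answer depend on the divergence?

\begin{thebibliography}{9}

\bibitem{HM17}
F.~Hiai and M.~Mosonyi.
\newblock {\em ``Different quantum $f$-divergences and the reversibility of
quantum operations''}.
\newblock Reviews in Mathematical Physics {\bf 29}(07):\,1750023 (2017).

\bibitem{Matsumoto}
K.~Matsumoto.
\newblock {\em ``A new quantum version of $f$-divergence''}.
\newblock arXiv:1311.4722 (2013).

\bibitem{HGNW26}
C.~Hirche, I.~George, T.~Nuradha, and M.~M. Wilde.
\newblock {\em ``Conditional contraction coefficients and their applications to
quantum networks''}.
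\newblock arXiv:2608.27171 (2026).

\bibitem{BGSW24}
P.~Belzig, L.~Gao, G.~Smith, and P.~Wu.
\newblock {\em ``Reverse-type Data Processing Inequality''}.
\newblock arXiv:2411.19890 (2024).

\bibitem{IWBS25}
S.~Iyer, P.~Wu, P.~Belzig, and G.~Smith.
\newblock {\em ``Quantum $f$-divergences and Their Local Behaviour: An Analysis
via Relative Expansion Coefficients''}.
\newblock arXiv:2510.06183 (2025).

\bibitem{Davies}
E.~B. Davies.
\newblock {\em Quantum Theory of Open Systems}.
\newblock Academic Press, London (1976).

\bibitem{LG15}
L.~Lami and V.~Giovannetti.
\newblock {\em ``Entanglement-Saving Channels''}.
\newblock arXiv:1505.00461 (2015).

\bibitem{LBR25}
D.~Lanier, J.~B\'eguinot, and O.~Rioul.
\newblock {\em ``From Classical to Quantum: Explicit Classical Distributions
Achieving Maximal Quantum $f$-Divergence''}.
\newblock arXiv:2501.14340 (2025).

\bibitem{TTG26}
M.~S. Tan, M.~Tomamichel, and I.~George.
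\newblock {\em ``Tight Contraction Rates for Primitive Channels under Quantum
$f$-Divergences''}.
\newblock arXiv:2605.06452 (2026).

\end{thebibliography}
\end{document}
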